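\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Existence, Decay Rate and Attenuation Level of Constant-Gain Detectors of Biasing Attacks on Distributed Estimation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper revisits the distributed detector of biasing attacks proposed by Deghat, Ugrinovskii, Shames and Langbort, whose design rests on sufficient linear matrix inequalities. We show that two rank conditions are necessary and sufficient for constant gains to give a prescribed decay rate, provided each node may carry and transmit one auxiliary scalar state. Channels are ideal; the digraph, the shared output and the linear attack models are arbitrary. The auxiliary state is unnecessary in several cases, including scalar attacks on observers of order at least two that exchange complete estimates. For strongly connected networks that exchange complete estimates and satisfy regularity assumptions, we also find the infimal $H_\infty$ level over all causal innovation-driven detectors. Constant distributed gains approach it with an explicit number of auxiliary states. None is needed if the nodes have the same attack model and attack error weight, and the process disturbance does not enter the sensors.
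\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus-based observers~\cite{OS,U11} allow a sensor network to estimate a plant that no single sensor can detect. They also allow an error introduced at one node to spread to the others. Deghat, Ugrinovskii, Shames and Langbort~\cite{DUSL} studied an adversary who exploits this by adding a biasing input to the dynamics of some observers. They proposed a second layer of filters, driven by the innovations of the observers, which tracks the attack and corrects the estimates. Their main result, \cite[Theorem~2]{DUSL}, supplies constant gains for this layer when a set of coupled linear matrix inequalities (LMIs) is feasible.

That theorem does not say when a detector exists, how fast it can be, or how well it can attenuate disturbances. A necessary detectability condition is given in~\cite[Theorem~4]{DUSL}. It builds on~\cite{U13}, and conditions of that type are not sufficient~\cite[Remark~2]{U14}. Ugrinovskii~\cite{U17,U19} replaced the coupled LMIs with local Riccati equations and a network inequality. These designs cover time-varying plants and, in~\cite{U19}, attacks on the detectors, but their conditions are again sufficient ones. Other related work concerns biased measurements~\cite{Doost} and unknown inputs to the plant~\cite{Yang,Zhao}.

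If dynamic compensators of unrestricted order are allowed, existence is a question about decentralized fixed modes~\cite{WD}; see~\cite{PM,WM} for this approach to distributed observers. It does not settle the question for constant gains. A further difficulty is that every node carries its own attack model, so the detectors differ in dynamics and dimension and cannot be designed as copies of one observer.

This paper strengthens~\cite[Theorem~2]{DUSL} as follows. As in that reference, channels are ideal and the detectors are not attacked.
\begin{enumerate}[(1)]
\item
With one auxiliary scalar state per node, shared with the neighbours, two rank conditions are necessary and sufficient for constant gains to achieve a prescribed decay rate (Theorem~\ref{T1}). This holds for any digraph, shared output and attack models.
\item
The same conditions are exact for the unmodified detector of~\cite{DUSL} in three cases. These include scalar attacks on observers of order at least two that exchange complete estimates. If only stability is required, they include every stable observer network whose attack models have no exponentially growing modes. The LMIs can be infeasible in such situations.
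\item
For strongly connected networks that exchange complete estimates, we find the infimal attenuation level over all causal innovation-driven detectors, including centralized and nonlinear ones (Theorem~\ref{T2}). This requires nonsingular sensor noise, injective attack entry matrices and a plant that is stabilizable from its disturbance input. Constant distributed gains approach the infimum with an explicit number of auxiliary states. For the example of~\cite{DUSL} with equal weights, none is needed.
\end{enumerate}

Several ingredients are known. Averaging by strong coupling is used in~\cite{Han,LS}, and recovers the centralized Kalman filter in the attack-free case~\cite{KSW,Batt}. Reduction to one output by generic feedback goes back to~\cite{DW}. Our low-gain argument follows~\cite{Dav,ZDL}, and the performance analysis uses the required supply of~\cite{Wil} and the $H_\infty$ filter gain of~\cite{NK}. The step we add is Lemma~\ref{L3}. It shows that $k$ directions of the shared estimate on which the node dynamics agree can carry any centralized output injection of rank $k$.

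Sections~\ref{S2} and~\ref{S3} describe the network and the problem. Section~\ref{S4} develops the design method. The main results are in Sections~\ref{S5} and~\ref{S6}. Examples and conclusions follow in Sections~\ref{S7} and~\ref{S8}, and technical proofs are in the Appendix.

\emph{Notation}: The symbols $'$, $^*$ and $^+$ denote the transpose, the conjugate transpose and the pseudoinverse, and $\col$ stacks its arguments. A linear system has \emph{rate} $\alpha\ge0$ if its state matrix has no eigenvalue in $\mathbb C_\alpha=\{s:\re s\ge-\alpha\}$. It is \emph{stable} if it has rate $0$. We use Finsler's lemma: if a quadratic form $a$ is negative definite on the kernel of a form $b\ge0$, then $a-\kappa b$ is negative definite for all large $\kappa$.

\section{Background: Observer networks with misappropriated nodes}\label{S2}

Consider a digraph with nodes $1,\ldots,N$ and Laplacian $\mathcal L$. Node $i$ receives data from the nodes in $\mathbf V_i$. A \emph{source component} is a strongly connected component with no incoming edges. The plant and the measurements are
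\[
\dot x=Ax+B\xi,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+D_i\xi+\bar D_i\xi_i,
\]
where $\xi,\xi_i\in L_2[0,\infty)$. Node $i$ runs the observer
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+K_i\bar\zeta_i+F_if_i,\quad \hat x_i(0)=0,\qquad
\zeta_i=y_i-C_i\hat x_i,\quad \bar\zeta_i=\sum_{j\in\mathbf V_i}H(\hat x_j-\hat x_i).
\end{equation}
All matrices are given, $\zeta_i,\bar\zeta_i$ are the innovations, and $f_i$ is the attack. Its dimension may depend on $i$ and is zero at a trusted node. Complete estimates are exchanged when $\Ker H=\{0\}$. The error $e_i=x-\hat x_i$ satisfies
\begin{equation}\label{e}
\dot e_i=Ae_i+B\xi-F_if_i-L_i\zeta_i-K_i\bar\zeta_i .
\end{equation}
We call the observer network stable if the interconnection of the systems (\ref{e}) is stable.

\section{Problem formulation}\label{S3}

\subsection{The attack models}

Following~\cite{DUSL}, each node is assigned a realization of $-\frac1sG_i(s)$, with $G_i$ proper:
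\begin{equation}\label{model}
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\quad\epsilon_i(0)=0,\qquad \nu_i=\Upsilon_i\epsilon_i-f_i .
\end{equation}
The matrix $\Omega_i+\Gamma_i\Upsilon_i$ of this tracking loop is Hurwitz. An attack is \emph{admissible} if $\nu_i\in L_2$. For example, $G_i(s)=\frac{1}{s+2\beta_i}I$, $\beta_i>0$, admits every constant plus an $L_2$ signal. Every $\nu_i\in L_2$ arises from an admissible attack, namely $f_i=\Upsilon_i\epsilon_i-\nu_i$.

\subsection{The detector and its error dynamics}

The detector of~\cite{DUSL} starts at zero and is given by
\begin{equation}\label{det}
\begin{aligned}
\dot{\hat e}_i&=(A-L_iC_i)\hat e_i+K_i\sum_{j\in\mathbf V_i}H(\hat e_j-\hat e_i)-F_i\Upsilon_i\hat\epsilon_i+\bar L_ir_i+\bar K_iu_i,\\
\dot{\hat\epsilon}_i&=\Omega_i\hat\epsilon_i+\check L_ir_i+\check K_iu_i,\qquad
r_i=\zeta_i-C_i\hat e_i,\quad u_i=\bar\zeta_i+\sum_{j\in\mathbf V_i}H(\hat e_j-\hat e_i).
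\end{aligned}
\end{equation}
Let $z_i=e_i-\hat e_i$, $\delta_i=\epsilon_i-\hat\epsilon_i$, $\mu_i=\col(z_i,\delta_i)$ and $\mathbf w_i=\col(\xi,\xi_i,\nu_i)$. Define
\[
\mathbf A_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\quad
\mathbf L_i=\begin{bmatrix}L_i+\bar L_i\\\check L_i\end{bmatrix},\quad
\mathbf K_i=\begin{bmatrix}K_i+\bar K_i\\\check K_i\end{bmatrix},\quad
\mathbf C_i=[C_i\ \ 0],\quad\mathbf H_i=[H\ \ 0].
\]
The gains $\mathbf L_i,\mathbf K_i$ are free, and
\begin{equation}\label{err}
\dot\mu_i=\mathbf A_i\mu_i+\begin{bmatrix}B\xi+F_i\nu_i\\\Gamma_i\nu_i\end{bmatrix}-\mathbf L_ir_i-\mathbf K_iu_i,\qquad
r_i=C_iz_i+D_i\xi+\bar D_i\xi_i,\quad u_i=\sum_{j\in\mathbf V_i}H(z_i-z_j).
\end{equation}

\begin{problem}[{\cite{DUSL}}]\label{P1}
Given $Q_i>0$ and $\bar Q_i\ge0$, find constant real gains for which (\ref{err}) is stable and, for some $P>0$ and a level $\gamma>0$,
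\begin{equation}\label{obj}
\int_0^\infty\sum_i(z_i'\bar Q_iz_i+\delta_i'Q_i\delta_i)\,dt\le\gamma^2\Big(x_0'Px_0+\sum_i\|\mathbf w_i\|_2^2\Big)
\end{equation}
for all $x_0$, all $L_2$ disturbances and all admissible attacks.
\end{problem}

The conclusions of~\cite{DUSL} about tracking and resilience depend only on stability.

\begin{proposition}[{cf.~\cite[Theorems~1 and~3]{DUSL}}]\label{Pr1}
If (\ref{err}) is stable, then (\ref{obj}) holds for some $\gamma$ and $P$. For admissible attacks, $\Upsilon_i\hat\epsilon_i-f_i\in L_2$ and $x-(\hat x_i+\hat e_i)\to0$. If $f_i$ also has a strictly proper rational Laplace transform, then $\Upsilon_i\hat\epsilon_i-f_i\to0$.
\end{proposition}

\emph{Proof: }
A stable system has finite $L_2$ gain, and its state tends to zero for $L_2$ inputs. Also, $x-\hat x_i-\hat e_i=z_i$ and $\Upsilon_i\hat\epsilon_i-f_i=\nu_i-\Upsilon_i\delta_i$. In the rational case $\nu_i$ is an exponential polynomial in $L_2$, so it tends to zero.\hfill$\Box$

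\subsection{Auxiliary states}

A detector with $k$ \emph{auxiliary states} is the detector (\ref{det}) written for $\diag(A,-\beta I_k)$ and $\diag(H,I_k)$ in place of $A$ and $H$. The other matrices, including $\bar Q_i$, are padded with zeros, and $\beta$ exceeds the required rate. The added components of $x$ and $\hat x_i$ vanish identically. Thus the plant and the observers are unchanged, while each detector updates and transmits $k$ more scalars.

\section{An averaging-based design of the attack detector}\label{S4}

In this section the graph is strongly connected. Let $\omega'\mathcal L=0$ with all $\omega_i>0$. For any complex vectors $h_i$ and $u_i=\sum_{j\in\mathbf V_i}(h_i-h_j)$,
\begin{equation}\label{lap}
\sum_i\omega_iu_i=0,\qquad 2\re\sum_i\omega_ih_i^*u_i=\sum_i\sum_{j\in\mathbf V_i}\omega_i\|h_i-h_j\|^2 .
\end{equation}
Since $\mathbf K_i$ is free, only $\Ker H$ matters. We therefore choose coordinates with $H=[I_{n_h}\ \ 0]$, and write $\mu_i=\col(h_i,\eta_i)$, where $h_i=Hz_i$. Without the injection terms, (\ref{err}) reads
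\[
\dot h_i=A_0h_i+HB\xi+d_i,\quad d_i=A_i^{12}\eta_i+HF_i\nu_i,\qquad
\dot\eta_i=A_i^{21}h_i+A_i^{22}\eta_i+B_i^2\mathbf w_i .
\]
The matrix $A_0$ is the same at all nodes, and
\begin{equation}\label{dspace}
d_i\in H(A\Ker H+\Img F_i).
\end{equation}

Invertible maps $\Theta_1,\ldots,\Theta_N$ of a real space $\mathcal U$ will be called \emph{stable weights} if $\sum_i\Theta_i=I$ and, for some invertible $W$, the matrix
\[
\mathcal M=\diag\big(\omega_i(W\Theta_i)^{-1}\big)(\mathcal L\otimes I)
\]
has $(N-1)\dim\mathcal U$ eigenvalues with positive real part. This property is open subject to $\sum_i\Theta_i=I$.

\begin{lemma}\label{L1}
\begin{enumerate}[(i)]
\item If $W_i=W_i'>0$ and $W=\sum_iW_i$, then $W^{-1}W_i$ are stable weights.
\item Maps that are block triangular in a common basis, sum to $I$ and have stable weights as their diagonal blocks are stable weights.
\item If subspaces $\mathcal U_i\subset\mathcal U$ have zero intersection, there is a sequence of stable weights along which $\Theta_i|_{\mathcal U_i}\to0$ for all $i$.
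\end{enumerate}
\end{lemma}

Given stable weights on $\mathbf R^{n_h}$ and arbitrary matrices $\Lambda_i,M_i,J_i$, take
\begin{equation}\label{gains}
\mathbf K_i=\kappa\omega_i\begin{bmatrix}I\\M_i\end{bmatrix}(W\Theta_i)^{-1},\qquad
\mathbf L_i=\begin{bmatrix}I\\M_i\end{bmatrix}\Theta_i^{-1}\Lambda_i+\begin{bmatrix}0\\J_i\end{bmatrix}.
\end{equation}
The associated \emph{averaged system} has the state $\chi=\col(h,\eta_1,\ldots,\eta_N)$ and the equations
\begin{equation}\label{avg}
\begin{aligned}
\dot h&=A_0h+HB\xi+m,\qquad m=\sum_i(\Theta_id_i-\Lambda_ir_i),\\
\dot\eta_i&=A_i^{21}h+A_i^{22}\eta_i+B_i^2\mathbf w_i-M_i(d_i-m)-J_ir_i .
\end{aligned}
\end{equation}
Here $r_i$, $d_i$ and the cost in (\ref{obj}) are evaluated at $\mu_i=\col(h,\eta_i)$. By its \emph{gain} we mean the least $\gamma$ for which (\ref{obj}) holds from the zero initial state.

\begin{lemma}\label{L2}
If (\ref{avg}) has rate $\alpha$, then (\ref{err}) with the gains (\ref{gains}) has rate $\alpha$ for all large $\kappa$. If the gain of (\ref{avg}) is also less than $\gamma$, then Problem~\ref{P1} is solved at level $\gamma$ for all large $\kappa$.
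\end{lemma}

Both lemmas are proved in the Appendix. The next one shows that (\ref{avg}) can reproduce feedback that has no local structure.

\begin{lemma}\label{L3}
Let $\mathcal K\subset\mathbf R^{n_h}$ have codimension $k$ and contain all values of the $d_i$. Consider (\ref{avg}) with stable weights on $\mathcal K$ and with $\Img\Lambda_i\subset\mathcal K$. Let $\sigma\in\mathbf R^k$ be a linear function of
\[
\mathbf y=\col(r_1,\ldots,r_N,\,d_1-d_N,\ldots,d_{N-1}-d_N),
\]
and let $\ell=\col(\ell_0,\ell_1,\ldots,\ell_N)$ have $k$ columns, with $\mathcal K\oplus\Img\ell_0=\mathbf R^{n_h}$. Then subtracting $\ell\sigma$ from $\dot\chi$ gives another system of the form (\ref{avg}), with stable weights on $\mathbf R^{n_h}$.
\end{lemma}

\emph{Proof: }
Write $\sigma=\sum_i(a_id_i+b_ir_i)$, where $\sum_ia_i=0$. Define
\[
\tilde\Theta_i|_{\mathcal K}=\Theta_i-\ell_0a_i,\quad\tilde\Theta_i\ell_0=\ell_0/N,\qquad
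\tilde M_i|_{\mathcal K}=M_i|_{\mathcal K},\quad\tilde M_i\ell_0=\ell_i,\qquad\tilde\Lambda_i=\Lambda_i+\ell_0b_i .
\]
The $\tilde\Theta_i$ sum to $I$ and are block triangular with diagonal blocks $\Theta_i$ and $I/N$. They are stable weights by Lemma~\ref{L1}. The new parameters give $\tilde m=m-\ell_0\sigma$. Since $d_i-m\in\mathcal K$, they also give $\tilde M_i(d_i-\tilde m)=M_i(d_i-m)+\ell_i\sigma$.\hfill$\Box$

The condition on $\ell_0$ can always be met by an arbitrarily small perturbation. Such a perturbation preserves a rate and a strict bound on the gain.

\section{Detectability of biasing attacks and existence of the detector}\label{S5}

For $s\in\mathbb C$, define the complex subspace
\[
\mathcal E_i(s)=\{\mu:\ \mathbf A_i\mu=s\mu,\ \mathbf C_i\mu=0\}.
\]
It consists of the modes of the plant and the attack that sensor $i$ does not see. Consider the conditions
\begin{align}
\mathcal E_i(s)\cap\Ker\mathbf H_i&=\{0\}\quad\text{for every node }i,\tag{C1}\label{C1}\\
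\bigcap_{i\in\mathbf S}\mathbf H_i\mathcal E_i(s)&=\{0\}\quad\text{for every source component }\mathbf S.\tag{C2}\label{C2}
\end{align}
They can fail only at eigenvalues of $A$ or of some $\Omega_i$, so they amount to finitely many rank tests.

The next two lemmas, proved in the Appendix, concern a strongly connected network that satisfies (\ref{C1}) and (\ref{C2}) on $\mathbb C_\alpha$.

\begin{lemma}\label{L4}
Let a hyperplane $\mathcal K\subset\mathbf R^{n_h}$ contain all values of the $d_i$. There are stable weights on $\mathcal K$ and real $\Lambda_i,M_i,J_i$, with $\Img\Lambda_i\subset\mathcal K$, such that every eigenvalue of (\ref{avg}) in $\mathbb C_\alpha$ has a one-dimensional eigenspace.
\end{lemma}

\begin{lemma}\label{L5}
If the observer network is stable and no $\Omega_i$ has an eigenvalue with positive real part, then constant gains stabilize (\ref{err}).
\end{lemma}

\begin{theorem}\label{T1}
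Let the digraph, the matrix $H$ and the models (\ref{model}) be arbitrary, and let $\alpha\ge0$.
\begin{enumerate}[(i)]
\item A detector with constant gains, one auxiliary state and rate $\alpha$ exists if and only if (\ref{C1}) and (\ref{C2}) hold for all $s\in\mathbb C_\alpha$.
\item The same equivalence holds without auxiliary states, provided every source component $\mathbf S$ with at least two nodes satisfies one of the following:
\begin{enumerate}[(a)]
\item $\Ker H+A\Ker H+\sum_{i\in\mathbf S}\Img F_i\ne\mathbf R^n$;
\item $\Ker H=\{0\}$ and $\bigcap_{i\in\mathbf S}\Img F_i=\{0\}$;
\item $\alpha=0$, the observer network on $\mathbf S$ is stable, and no $\Omega_i$, $i\in\mathbf S$, has an eigenvalue with positive real part.
\end{enumerate}
\end{enumerate}
These detectors solve Problem~\ref{P1} at some level and have the properties in Proposition~\ref{Pr1}.
\end{theorem}

\emph{Proof: }
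The state matrix of (\ref{err}) is block triangular. It has one diagonal block for each source component and one for the set $\mathbf U$ of remaining nodes. Auxiliary states do not change (\ref{C1}) or (\ref{C2}) on $\mathbb C_\alpha$. With one auxiliary state, (a) always holds, because the added coordinate vanishes on the sum in (a). Hence it suffices to prove necessity in general and sufficiency in (ii).

\emph{Necessity. }
If (\ref{C1}) fails, take a nonzero $\mu_i\in\mathcal E_i(s)\cap\Ker\mathbf H_i$ and $\mu_j=0$ for $j\ne i$. All $r_j$ and $u_j$ vanish, so $s$ is an eigenvalue for all gains. If (\ref{C2}) fails, take $\mu_i\in\mathcal E_i(s)$, $i\in\mathbf S$, with a common nonzero value of $\mathbf H_i\mu_i$. This is an eigenvector of the block of $\mathbf S$ for all gains.

\emph{Sufficiency. }
We treat the diagonal blocks separately. By (\ref{C1}), the pair $(\mathbf A_i+\alpha I,\col(\mathbf C_i,\mathbf H_i))$ is detectable, so there is $X_i>0$ with
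\[
X_i\mathbf A_i+\mathbf A_i'X_i+2\alpha X_i<\mathbf C_i'\mathbf C_i+\mathbf H_i'\mathbf H_i .
\]
Every node of $\mathbf U$ is reachable from a source component, so the principal submatrix $\mathcal L_{\mathbf U}$ is a nonsingular M-matrix. Hence $\diag(\theta)\mathcal L_{\mathbf U}+\mathcal L_{\mathbf U}'\diag(\theta)>0$ for some $\theta_i>0$~\cite[Ch.~6]{BP}. On $\mathbf U$, take $\mathbf L_i=X_i^{-1}\mathbf C_i'$ and $\mathbf K_i=\kappa X_i^{-1}\mathbf H_i'$. For large $\kappa$, the function $V=\sum_{\mathbf U}\theta_i\mu_i'X_i\mu_i$ satisfies $\dot V+2\alpha V<0$ along this block.

For a source component with one node, (\ref{C1}) and (\ref{C2}) give $\mathcal E_i(s)=\{0\}$ on $\mathbb C_\alpha$, and $\mathbf L_i$ alone achieves the rate. Now consider a larger source component, with all inputs set to zero.

\emph{Case (a). }
By (\ref{dspace}), a hyperplane $\mathcal K$ contains all values of the $d_i$. Choose parameters as in Lemma~\ref{L4}, and let $\chi$ be an eigenvector with eigenvalue $s\in\mathbb C_\alpha$. If $\mathbf y$ vanished at $\chi$, then $r_i=0$ and $d_i=m$, so $\col(h,\eta_i)\in\mathcal E_i(s)$ for all $i$. Conditions (\ref{C2}) and (\ref{C1}) would then give $\chi=0$. Thus $\mathbf y$ is nonzero on each of finitely many complex lines, and so is some real scalar linear function $\sigma$ of $\mathbf y$. By the Hautus test, an injection $-\ell\sigma$ achieves rate $\alpha$. Perturb $\ell_0$ out of $\mathcal K$ if necessary, and apply Lemmas~\ref{L3} and~\ref{L2}.

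\emph{Case (b). }
Take $H=I$, so that $\eta_i=\delta_i$ and $d_i=-F_i\Upsilon_i\delta_i$. Lemma~\ref{L1}(iii) gives stable weights with $\Theta_iF_i\to0$. With $J_i=0$, the coefficients of (\ref{avg}) tend to those of the cascade
\[
\dot h=\Big(A-\sum_j\Lambda_jC_j\Big)h,\qquad
\dot\delta_i=(\Omega_i+M_iF_i\Upsilon_i)\delta_i-M_i\sum_j\Lambda_jC_jh .
\]
By (\ref{C2}), the pair $(A,\col(C_j))$ has no unobservable mode in $\mathbb C_\alpha$. By (\ref{C1}), neither has $(\Omega_i,F_i\Upsilon_i)$. Choose $\Lambda_j$ and $M_i$ to give the cascade rate $\alpha$. Then take weights far enough along the sequence and apply Lemma~\ref{L2}.

\emph{Case (c)} is Lemma~\ref{L5}.\hfill$\Box$

\begin{remark}
Suppose $\Ker H=\{0\}$. If $n\ge2$ and the attacks are scalar, the subspaces $\Img F_i$ in a component either are all the same line or have zero intersection. Thus (a) or (b) always holds. Case (b) also covers every component with a trusted node. For general $H$, case (c) covers any stable observer network with the bias models used in~\cite{DUSL}.
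\end{remark}

The LMIs of~\cite{DUSL} imply (\ref{C1}) and (\ref{C2}) on $\mathbb C_0$, by necessity. The converse fails. Condition (\ref{C2}) excludes a common hidden output at one frequency, whereas the LMIs exclude it even at different frequencies.

\begin{proposition}\label{Pr2}
Suppose there are a source component $\mathbf S$, a vector $h\ne0$ and numbers $s_i\in\mathbb C_0$ with $h\in\mathbf H_i\mathcal E_i(s_i)$ for all $i\in\mathbf S$. Then the LMIs in \cite[Theorem~2]{DUSL} are infeasible for all allowed values of their parameters.
\end{proposition}

\emph{Proof: }
Feasible LMIs give gains and $\mathbf X_i>0$ for which $V=\sum_i\mu_i^*\mathbf X_i\mu_i$ has a negative definite derivative in the absence of inputs; see \cite[Lemma~2 and the proof of Lemma~1]{DUSL}. Take $\mu_i\in\mathcal E_i(s_i)$ with $\mathbf H_i\mu_i=h$ on $\mathbf S$, and $\mu_i=0$ elsewhere. Then $\dot V=2\sum_{\mathbf S}(\re s_i)\mu_i^*\mathbf X_i\mu_i\ge0$, a contradiction.\hfill$\Box$

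\section{Optimal resilient distributed estimation}\label{S6}

We now minimize the level in (\ref{obj}). Throughout this section we assume:
\begin{enumerate}
\item[(R)] the graph is strongly connected, $\Ker H=\{0\}$, each $F_i$ has full column rank, each $\bar D_i$ has full row rank, and $(A,B)$ is stabilizable.
\end{enumerate}
Let the columns of $F$ form a basis of $\mathcal F=\bigcap_i\Img F_i$, and define $T_i$ by $F_iT_i=F$. The attacks $f_i=-T_i\phi$ bias all observers equally. They lead to the \emph{common-mode system}
\begin{equation}\label{cm}
\dot e=Ae+B\xi+F\phi,\qquad\dot\epsilon_i=(\Omega_i+\Gamma_i\Upsilon_i)\epsilon_i+\Gamma_iT_i\phi,
\end{equation}
with state $\chi=\col(e,\epsilon_1,\ldots,\epsilon_N)$ and inputs $\xi,\phi$. Associate with it the forms
\[
q=\sum_i(e'\bar Q_ie+\epsilon_i'Q_i\epsilon_i),\qquad
c=\sum_i\big(\|\xi\|^2+\|\bar D_i^+(C_ie+D_i\xi)\|^2+\|\Upsilon_i\epsilon_i+T_i\phi\|^2\big).
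\]
Let $\gamma_*$ be the infimum of those $\gamma>0$ for which
\begin{equation}\label{gstar}
\int_0^{t_f}q\,dt\le\gamma^2\int_0^{t_f}c\,dt
\end{equation}
for all $t_f$ and all trajectories of (\ref{cm}) that start at zero.

Let $\mathcal R$ be the reachable subspace of (\ref{cm}). The dynamics on the quotient by $\mathcal R$ are stable, because $(A,B)$ is stabilizable and each $\Omega_i+\Gamma_i\Upsilon_i$ is Hurwitz. Put $C=\col(C_i)$ and $D=\col(D_i)$. Let $\rho_0$ be the dimension of the image of $\mathcal R$ under
\begin{equation}\label{rho}
\chi\mapsto\big(Ce,\ (F_i\Upsilon_i\epsilon_i-F_N\Upsilon_N\epsilon_N)_{i<N}\big),
\end{equation}
and define
\[
\rho=\rho_0+\rank DB',\qquad k_*=\max\Big\{0,\ \rho+\dim\sum_i\Img F_i-n\Big\}.
\]

\begin{lemma}\label{L6}
Assume (R), and (\ref{C1}), (\ref{C2}) on $\mathbb C_0$. Then $\gamma_*<\infty$. For every $\gamma>\gamma_*$ there is a positive definite quadratic form $V(\chi)$ such that, along (\ref{cm}),
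\begin{equation}\label{lmi}
\dot V+q-\gamma^2c<0\qquad\text{for all }(\chi,\xi,\phi)\ne0 .
\end{equation}
\end{lemma}

The proof is in the Appendix. Conversely, (\ref{lmi}) implies (\ref{gstar}). Thus $\gamma_*^2$ is the value of one semidefinite program, which involves neither the edges of the graph nor tuning parameters.

\begin{theorem}\label{T2}
Assume (R), and (\ref{C1}), (\ref{C2}) on $\mathbb C_0$.
\begin{enumerate}[(i)]
\item If any causal map from the innovations of all nodes to estimates $\hat e_i,\hat\epsilon_i$ satisfies (\ref{obj}), then $\gamma\ge\gamma_*$.
\item For every $\gamma>\gamma_*$, Problem~\ref{P1} is solved at level $\gamma$ by a detector with constant gains and $k_*$ auxiliary states.
\item If $D=0$ and $F_i,\Omega_i,\Gamma_i,\Upsilon_i,Q_i$ do not depend on $i$, then (ii) holds without auxiliary states.
\end{enumerate}
\end{theorem}

\emph{Proof: }
(i) With $x_0=0$ and zero inputs, (\ref{obj}) shows that zero innovations produce $\hat\epsilon_i=0$ and $\bar Q_i\hat e_i=0$ almost everywhere. Take a trajectory of (\ref{cm}) from zero. On $[0,t_f]$, let $f_i=-T_i\phi$ and $\xi_i=-\bar D_i^+(C_ie+D_i\xi)$, and afterwards let $\mathbf w_i=0$. For $x_0=0$, the solution of (\ref{e}) on $[0,t_f]$ is $e_i=e$, and all innovations vanish there. By causality, the integrand in (\ref{obj}) equals $q$ on this interval. Also $\sum_i\|\mathbf w_i\|^2=c$ there. Hence (\ref{obj}) implies (\ref{gstar}).

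(ii) Add the auxiliary states; this changes neither $\gamma_*$ nor $\rho$. Take $H=I$. The subspace $\mathcal K=\sum_i\Img F_i$ now has codimension at least $\rho$. In (\ref{avg}) we have $\eta_i=\delta_i$ and $d_i=F_ig_i$, where $g_i=\nu_i-\Upsilon_i\delta_i$. Put $g=\col(g_i)$ and $T=\col(T_i)$.

\emph{Step 1: the weights. }
Let $\Psi_i=F(T'T)^{-1}T_i'F_i^+$. Then $\Psi=\sum_i\Psi_i$ projects $\mathcal K$ onto $\mathcal F$. Let $\pi$ be the orthogonal projection of $\mathcal K$ onto $\mathcal K\cap\mathcal F^\perp$. The subspaces $\pi\Img F_i=\Img F_i\cap\mathcal F^\perp$ have zero intersection. Lemma~\ref{L1}(iii) therefore gives stable weights $\Theta_i^\circ$ on $\mathcal K\cap\mathcal F^\perp$ with $\Theta_i^\circ\pi F_i\to0$. Set
\[
\Theta_i=\Psi_i+(I-\Psi)\Theta_i^\circ\pi .
\]
These maps sum to $I$ and preserve $\mathcal F$. Their diagonal blocks are $(T'T)^{-1}T_i'T_i$ and $\Theta_i^\circ$, so they are stable weights on $\mathcal K$.

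Take $\Lambda_i=0$, $J_i=0$ and $M_i=\Gamma_iF_i^+$. In the limit, $m=F\phi$ with $\phi=T^+g$, and $M_i(d_i-m)=\Gamma_i(g_i-T_i\phi)$. Hence the coefficients of (\ref{avg}) tend to those of (\ref{cm}) with $(e,\epsilon_i)=(h,\delta_i)$ and $\phi=T^+g$. Write this limit system, together with an output, as
\begin{equation}\label{base}
\dot\chi=\mathcal A\chi+\mathcal Bw,\qquad
\tilde y=\col\big(r_1,\ldots,r_N,(I-TT^+)g\big)=\mathcal C\chi+\mathcal Dw,
\end{equation}
where $w=\col(\sqrt N\xi,\xi_1,\ldots,\xi_N,\nu_1,\ldots,\nu_N)$. Its reachable subspace is $\mathcal R$. We regard the last component of $\tilde y$ as an element of $(\Img T)^\perp$, so that $\mathcal D$ is onto. The $d_i$ are all equal exactly when $g\in\Img T$. Therefore $\tilde y$ is a linear function of $\mathbf y$, and $\mathcal C$ has the same kernel as (\ref{rho}). If $\tilde y=0$, then $\nu_i=\Upsilon_i\delta_i+T_i\phi$ and $\|w\|^2\ge c$.

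\emph{Step 2: an injection of rank at most $\rho$. }
Restrict (\ref{base}) to $\mathcal R$, and let $\chi'X\chi$ be the restriction of $V$ from Lemma~\ref{L6}. Define
\[
\mathcal G=(\gamma^2X^{-1}\mathcal C'+\mathcal B\mathcal D')(\mathcal D\mathcal D')^{-1}.
\]
For fixed $\chi$, the form $2\chi'X(\mathcal A\chi+\mathcal Bw-\mathcal G\tilde y)+q-\gamma^2\|w\|^2$ is maximized at
\[
w^\circ=\gamma^{-2}(\mathcal B-\mathcal G\mathcal D)'X\chi .
\]
Direct substitution gives $\mathcal Dw^\circ=-\mathcal C\chi$, that is, $\tilde y=0$. By (\ref{lmi}), the maximum is negative for $\chi\ne0$. Thus the injection $-\mathcal G\tilde y$ gives stability on $\mathcal R$ and a gain less than $\gamma$. It takes values in $\mathcal R$, so the stable quotient dynamics are unchanged.

Since $T^+(I-TT^+)=0$, the only nonzero block of $\mathcal D\mathcal B'$ is $DB'/N$. Hence $\rank\mathcal G\le\dim\mathcal C\mathcal R+\rank DB'=\rho$.

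\emph{Step 3: implementation. }
Factor $\mathcal G\tilde y=\ell\sigma$, with $\dim\sigma$ equal to the codimension of $\mathcal K$. Perturb $\ell_0$ so that its image complements $\mathcal K$, and take weights far enough along the sequence of Step~1. Stability and the strict bound on the gain persist. Lemmas~\ref{L3} and~\ref{L2} now give the detector.

(iii) Take $F=F_i$ and $T_i=I$, and drop the index of the common matrices. On the invariant subspace $\epsilon_1=\dots=\epsilon_N=\epsilon$ of (\ref{cm}), write $V=N\mu'X\mu$ with $\mu=\col(e,\epsilon)$. With $\nu=\Upsilon\epsilon+\phi$, inequality (\ref{lmi}) says that
\[
\Phi(e,\epsilon,\xi,\nu)=2\mu'X\Big(\mathbf A\mu+\begin{bmatrix}B\xi+F\nu\\\Gamma\nu\end{bmatrix}\Big)+\epsilon'Q\epsilon
+\frac1N\sum_j\big(e'\bar Q_je-\gamma^2\|\bar D_j^+C_je\|^2\big)-\gamma^2(\|\xi\|^2+\|\nu\|^2)
\]
is negative definite. Choose
\[
\mathbf L_i=\gamma^2X^{-1}\mathbf C_i'(\bar D_i\bar D_i')^{-1},\qquad\mathbf K_i=\kappa\omega_iX^{-1}\mathbf H_i',\qquad U=\sum_i\mu_i'X\mu_i .
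\]
Consider the form $\dot U+\sum_i(z_i'\bar Q_iz_i+\delta_i'Q\delta_i-\gamma^2\|\mathbf w_i\|^2)$ along (\ref{err}). By (\ref{lap}), its only term that contains $\kappa$ is $-\kappa\sum_i\sum_{j\in\mathbf V_i}\omega_i\|H(z_i-z_j)\|^2$. On the kernel $z_1=\dots=z_N=z$ of this term, the form equals
\[
\sum_i\Phi(z,\delta_i,\xi,\nu_i)-\gamma^2\sum_i\|\xi_i+\bar D_i^+C_iz\|^2,
\]
which is negative definite. By Finsler's lemma, the whole form is negative definite for large $\kappa$. This proves stability. Integration gives (\ref{obj}) for any $P>0$ with $U(0)\le\gamma^2x_0'Px_0$.\hfill$\Box$

\begin{remark}
Let $D=0$. If all $G_i(s)$ are the same scalar function times an identity matrix, the signals $F_i\Upsilon_i\epsilon_i$ coincide on $\mathcal R$. Then $\rho\le\rank C$, and $k_*\le\dim\sum_i\Img F_i\le n$ for every network size. If $\mathcal F=\{0\}$, for instance when one node is trusted, the same bounds hold for any $G_i$. In that case (\ref{cm}) has no attack input, so $\gamma_*$ equals its value for the attack-free network.
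\end{remark}

\section{Examples}\label{S7}

\emph{The example of~\cite{DUSL}. }
Here six nodes form a directed ring, $H=I_6$, $B=0.1I$, $D_i=0$, $\bar D_i=0.01I$ and $F_i=[1\ \cdots\ 1]'$. The stacked matrix $C$ is injective, which gives (\ref{C2}) for every $s$. Minimality of (\ref{model}) gives (\ref{C1}) for every $s$. Since (a) holds, the detector (\ref{det}) can be given any decay rate, even with different minimal attack models at different nodes. With a common model and equal $Q_i$, Theorem~\ref{T2}(iii) shows that it can approach the level of the best centralized innovation-driven detector.

\emph{Constant biases and a shared scalar. }
Connect two nodes in both directions, and let
\[
A=\diag(1,2),\quad C_1=F_1'=[1\ \ 0],\quad C_2=F_2'=[0\ \ 1],\quad H=[1\ \ 1],\quad(\Omega_i,\Gamma_i,\Upsilon_i)=(0,-1,1).
\]
Since $1\in\mathbf H_1\mathcal E_1(2)\cap\mathbf H_2\mathcal E_2(1)$, the LMIs of~\cite{DUSL} are infeasible by Proposition~\ref{Pr2}. However, the gains
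\[
\mathbf L_1=[3\ \ 0\ \ {-1}]',\quad\mathbf K_1=[0\ \ 9\ \ 0]',\quad\mathbf L_2=[0\ \ 4\ \ {-1}]',\quad\mathbf K_2=[{-4}\ \ 0\ \ 0]'
\]
make (\ref{err}) block triangular. Its diagonal blocks are $\left[\begin{smallmatrix}-2&-1\\1&0\end{smallmatrix}\right]$, twice, and $\left[\begin{smallmatrix}-7&9\\-4&5\end{smallmatrix}\right]$, so its characteristic polynomial is $(s+1)^6$.

\emph{Different attack models. }
On the same graph, let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C_i=[1\ \ 0],\quad H=I,\quad F_1=\begin{bmatrix}1\\0\end{bmatrix},\quad F_2=\begin{bmatrix}1\\-1\end{bmatrix},\quad G_1=1,\quad G_2=\frac{3s+1}{s-1},
\]
with minimal realizations. The only nonzero subspaces $\mathcal E_i(s)$ are $\mathcal E_1(0)$ and $\mathcal E_2(1)$. Each is a line whose image under $\mathbf H_i$ is spanned by $[0\ \ 1]'$. The LMIs are again infeasible, while case (b) of Theorem~\ref{T1} gives every decay rate without auxiliary states.

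\section{Conclusion}\label{S8}

Two rank conditions decide whether constant gains can give the detector of~\cite{DUSL} a prescribed decay rate. This requires at most one auxiliary state per node, and none in cases (a)--(c) of Theorem~\ref{T1}. Under assumption (R), the infimal attenuation level is set by the attacks that bias all nodes equally, and constant gains approach it with $k_*$ auxiliary states.

We have not proved that auxiliary states are necessary in the remaining cases, or that $k_*$ is minimal. The gains are computed centrally and may be large, so the results rely on ideal channels. The lower bound concerns innovation-driven detectors and does not apply to those with direct access to $y_i$ or $\hat x_i$. Noisy channels and attacks on the detectors are left for future work.

\section*{Appendix}

\subsection*{A.1. Proof of Lemma~\ref{L1}}

The matrix $\mathcal M$ annihilates the vectors with $h_1=\dots=h_N$. By (\ref{lap}), its image lies in the complementary subspace $\mathcal T=\{\sum_i\Theta_ih_i=0\}$. Thus the weights are stable exactly when $-\mathcal M|_{\mathcal T}$ is Hurwitz for some $W$.

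In case (i), the derivative of $\sum_ih_i'W_ih_i$ along the flow of $-\mathcal M$ is $-2\sum_i\omega_ih_i'u_i$. By (\ref{lap}), it is negative definite on $\mathcal T$. In case (ii), a block diagonal $W$ makes $\mathcal M$ block triangular. For (iii), let $\Pi_i$ be the orthogonal projector with kernel $\mathcal U_i$, and apply (i) to $W_i=\Pi_i+\tau I$. Since $\sum_i\Pi_i>0$, the matrix $W^{-1}$ stays bounded as $\tau\downarrow0$, and $\Theta_i=\tau W^{-1}$ on $\mathcal U_i$.\hfill$\Box$

\subsection*{A.2. Proof of Lemma~\ref{L2}}

Let $v_i=\Theta_i^{-1}\Lambda_ir_i+\kappa\omega_i(W\Theta_i)^{-1}u_i$. Then $\mathbf L_ir_i+\mathbf K_iu_i=\col(v_i,M_iv_i+J_ir_i)$, and (\ref{lap}) gives $\sum_i\Theta_iv_i=\sum_i\Lambda_ir_i$. Introduce the coordinates
\[
h=\sum_i\Theta_ih_i,\qquad\tilde h_i=h_i-h,\qquad\tilde\eta_i=\eta_i-M_i\tilde h_i,
\]
so that $\tilde h\in\mathcal T$. Up to terms linear in $\tilde h$ and independent of $\kappa$, we have $\dot h=A_0h+HB\xi+m$ and $\dot{\tilde h}_i=d_i-m-v_i$. Thus $v_i$ cancels in $\dot{\tilde\eta}_i$, and $\chi=\col(h,\tilde\eta_1,\ldots,\tilde\eta_N)$ satisfies (\ref{avg}) up to such terms. Moreover, $\dot{\tilde h}+\kappa\mathcal M\tilde h$ is a linear function of the state and the inputs that does not depend on $\kappa$.

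Choose a positive definite form $Y$ on $\mathcal T$ whose derivative along the flow of $-\mathcal M$ is $-\|\tilde h\|^2$. Choose $V(\chi)>0$ with $\dot V+2\alpha V<0$ along the unforced system (\ref{avg}), and let $U=V+Y$. For the unforced network, $\dot U+2\alpha U$ is the sum of $-\kappa\|\tilde h\|^2$ and a fixed form that is negative definite on $\{\tilde h=0\}$. Finsler's lemma gives rate $\alpha$.

For the second claim, take $V$ from the strict bounded real lemma for (\ref{avg}). The same argument makes $\dot U+\sum_i(z_i'\bar Q_iz_i+\delta_i'Q_i\delta_i-\gamma^2\|\mathbf w_i\|^2)$ negative definite, and integration gives (\ref{obj}).\hfill$\Box$

\subsection*{A.3. A lemma on a single node}

\begin{lemma}\label{L7}
Let $H$ have full row rank and let (\ref{C1}) hold at $s$. Let $\Pi_i$ be the orthogonal projector with kernel $\mathbf H_i\mathcal E_i(s)$. There are complex matrices $L^i,K^i$ such that
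\begin{equation}\label{node}
(\mathbf A_i-sI-L^i\mathbf C_i)\mu_i=K^iv_i
\end{equation}
implies $v_i=\Pi_i\mathbf H_i\mu_i$. If also $\mathbf H_i\mu_i=0$, then $\mu_i=0$.
\end{lemma}

\emph{Proof: }
Choose $L^i$ to move all observable modes of $(\mathbf A_i,\mathbf C_i)$ away from $s$. Then $Z=\mathbf A_i-sI-L^i\mathbf C_i$ has kernel $\mathcal E_i(s)$. By (\ref{C1}), some linear map $Y$ sends $\mathbf H_i\mathcal E_i(s)$ bijectively onto a complement of $\Img Z$. Put $K^i=Z\mathbf H_i^++Y(I-\Pi_i)$. Equation (\ref{node}) becomes
\[
Z(\mu_i-\mathbf H_i^+v_i)=Y(I-\Pi_i)v_i,
\]
so both sides vanish. Hence $v_i=\Pi_iv_i$ and $\mu_i-\mathbf H_i^+v_i\in\mathcal E_i(s)$. Applying $\Pi_i\mathbf H_i$ gives the first claim. If $\mathbf H_i\mu_i=0$, then $v_i=0$, and (\ref{C1}) gives $\mu_i=0$.\hfill$\Box$

\subsection*{A.4. Proof of Lemma~\ref{L4}}

We first allow complex parameters with $\sum_i\Theta_i=I$ and ignore $\mathcal K$. We claim that any given $s\in\mathbb C_\alpha$ can then be kept out of the spectrum of (\ref{avg}).

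Consider equations (\ref{node}) for all $i$, together with $\mathbf H_i\mu_i=h$ and $\sum_iv_i=0$. They imply $\sum_i\Pi_ih=0$, so $h=0$ by (\ref{C2}). By Lemma~\ref{L7}, they have only the zero solution. This survives small changes of the $K^i$, so we may assume that all $\mathbf H_iK^i$ and $W=\sum_i(\mathbf H_iK^i)^{-1}$ are invertible. Define $\Theta_i,M_i,\Lambda_i,J_i$ by
\[
K^i=\begin{bmatrix}I\\M_i\end{bmatrix}(W\Theta_i)^{-1},\qquad
L^i=\begin{bmatrix}I\\M_i\end{bmatrix}\Theta_i^{-1}\Lambda_i+\begin{bmatrix}0\\J_i\end{bmatrix}.
\]
Then $\sum_i\Theta_i=I$. An eigenvector of (\ref{avg}) at $s$ would give the nonzero solution $\mu_i=\col(h,\eta_i)$, $v_i=W(\Theta_i(d_i-m)-\Lambda_ir_i)$. This proves the claim.

Choosing $\Theta_i$ and $\Lambda_i$ amounts to choosing $\Delta$ in $m=\frac1N\sum_id_i+\Delta\mathbf y$. Now require $\Img\Delta\subset\mathcal K$. Let $p$ list the entries of $\Delta$ in a basis of $\mathcal K$ and the entries of all $M_i,J_i$. Let $\mathcal A(p)$ be the state matrix of (\ref{avg}). When the other components of $p$ are fixed, each component enters $\mathcal A(p)$ affinely with a coefficient of rank at most one. Hence $\det(sI-\mathcal A(p))$ has degree at most one in each component.

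It follows that an irreducible factor of this determinant that depends on $p$ cannot be repeated. Write the determinant as $\psi_0(s)\psi_1(s,p)$, where $\psi_1$ collects those factors. By Gauss's lemma, the discriminant of $\psi_1$ in $s$ and its resultant with $\psi_0$ are nonzero polynomials in $p$. Therefore, for generic real $p$, every multiple eigenvalue of $\mathcal A(p)$ is a root of $\psi_0$.

Let $s\in\mathbb C_\alpha$ be a root of $\psi_0$, and take complex parameters as in the claim. Projecting $\Delta$ onto the complexification of the hyperplane $\mathcal K$ changes the state matrix by a matrix of rank at most one. Thus $\dim\Ker(sI-\mathcal A(p))\le1$ for some complex $p$. This says that a certain minor is a nonzero polynomial, so the same bound holds for generic real $p$.

There are finitely many such roots, so the real $p$ with all these properties are dense. Choose one near zero. The resulting weights on $\mathcal K$ are near $I/N$, hence stable.\hfill$\Box$

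\subsection*{A.5. Proof of Lemma~\ref{L5}}

Give the stable modes of the $\Omega_i$ zero injection. They then form an autonomous stable subsystem and can be removed, so we may assume that each $\Omega_i$ has purely imaginary spectrum. Let $\Sigma_k$ be the unforced system (\ref{err}) with $\delta_i$ deleted for $i>k$. Every $\Sigma_k$ inherits (\ref{C1}) and (\ref{C2}), and the gains of (\ref{obs}) stabilize $\Sigma_0$. Suppose $\Sigma_{k-1}$ can be stabilized.

Any given $s\in\mathbb C_0$ can be kept out of the spectrum of $\Sigma_k$ by complex gains. Indeed, take $\mathbf L_i=L^i$ and $\mathbf K_i=-K^i$ from Lemma~\ref{L7}. An eigenvector at $s$ satisfies $u_i=-\Pi_ih_i$, where $h_i=\mathbf H_i\mu_i$. By (\ref{lap}), the $h_i$ coincide and $\Pi_ih_i=0$. Condition (\ref{C2}) gives $h_i=0$, and then $\mu_i=0$.

Let $\mu$, $p$ and $Z(p)$ denote the state, the gains and the state matrix of $\Sigma_{k-1}$. Then $\Sigma_k$ has the form
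\[
\dot\mu=Z(p)\mu-E\delta_k,\qquad\dot\delta_k=\Omega_k\delta_k-\check GY\mu,
\]
where $Y\mu=\col(r_k,u_k)$ and $\check G=[\check L_k\ \ \check K_k]$. By the preceding paragraph, for each eigenvalue $s$ of $\Omega_k$ the matrix
\begin{equation}\label{pbh}
\begin{bmatrix}Z(p)-sI&-E\\0&\Omega_k-sI\\Y&0\end{bmatrix}
\end{equation}
is injective for some complex $p$, hence for generic real $p$. The stabilizing $p$ form a nonempty open set. Fix one for which all these matrices are injective.

Solve $ZS-S\Omega_k=E$, which is possible because the spectra are disjoint, and put $R=YS$. If $\Omega_k\delta=s\delta$ and $R\delta=0$, then $\col(S\delta,\delta)$ lies in the kernel of (\ref{pbh}). Thus $(\Omega_k,R)$ is observable. For $\tau>0$, let
\[
X_\tau=\int_0^\infty e^{-2\tau t}e^{-\Omega_k't}R'Re^{-\Omega_kt}dt>0,\qquad\text{so that}\quad X_\tau\Omega_k+\Omega_k'X_\tau=R'R-2\tau X_\tau .
\]
A nonzero exponential polynomial with imaginary exponents is not in $L_2$. Hence $\delta'X_\tau\delta$ increases to infinity as $\tau\downarrow0$ for each $\delta\ne0$. By Dini's theorem on the unit sphere, $X_\tau^{-1}\to0$.

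Take $\check G=X_\tau^{-1}R'$ and $\tilde\mu=\mu-S\delta_k$. Then
\[
\dot{\tilde\mu}=Z\tilde\mu+S\check GY\mu,\qquad
\tfrac{d}{dt}\delta_k'X_\tau\delta_k=-2\tau\delta_k'X_\tau\delta_k+\|Y\tilde\mu\|^2-\|Y\mu\|^2 .
\]
Let $X>0$ solve $XZ+Z'X=-Y'Y-2I$. It follows that
\[
\tfrac{d}{dt}(\tilde\mu'X\tilde\mu+\delta_k'X_\tau\delta_k)\le-\|\tilde\mu\|^2-2\tau\delta_k'X_\tau\delta_k-(1-\|XS\check G\|^2)\|Y\mu\|^2 .
\]
This is negative definite for small $\tau$. Thus $\Sigma_k$ can be stabilized, and induction completes the proof.\hfill$\Box$

\subsection*{A.6. Proof of Lemma~\ref{L6}}

Consider the system (\ref{base}), whose definition does not use this lemma. If $\mathcal A\chi=s\chi$, $\mathcal C\chi=0$ and $s\in\mathbb C_0$, then $C_ie=0$ and $T_i\phi=-\Upsilon_i\epsilon_i$. Hence $\col(e,\epsilon_i)\in\mathcal E_i(s)$ for all $i$, and $\chi=0$ by (\ref{C2}) and (\ref{C1}). Thus $(\mathcal A,\mathcal C)$ is detectable.

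After a stabilizing injection of $\tilde y$, there are a positive definite form $V_1$ and a number $\gamma_1$ with $\dot V_1+q-\gamma_1^2\|w\|^2<0$ for $(\chi,w)\ne0$. Substitute $\nu_i=\Upsilon_i\epsilon_i+T_i\phi$ and $\xi_i=-\bar D_i^+(C_ie+D_i\xi)$. Then $\tilde y=0$ and $\|w\|^2=c$. Hence $V_1$ and $\gamma_1$ satisfy (\ref{lmi}), and $\gamma_*\le\gamma_1$.

For $\chi\in\mathcal R$ and $t_f>0$, take the infimum of $\int_0^{t_f}(\gamma_*^2c-q)\,dt$ over the trajectories of (\ref{cm}) from $0$ to $\chi$. This is the infimum of a nonnegative quadratic form over the fibres of a linear map, so it is a nonnegative quadratic form in $\chi$. It does not increase with $t_f$, because a trajectory may wait at zero. Its limit $V_0$ is a nonnegative quadratic form on $\mathcal R$. Concatenation of trajectories gives $\dot V_0+q\le\gamma_*^2c$ there.

For small $\theta>0$ we have $(1-\theta)\gamma_*^2+\theta\gamma_1^2\le\gamma^2$. Then $(1-\theta)V_0+\theta V_1$ is positive definite on $\mathcal R$ and satisfies (\ref{lmi}) for $\chi\in\mathcal R$. Extend it to a positive definite form on the whole state space, and add a large multiple of a quadratic Lyapunov function of the stable quotient dynamics. Finsler's lemma gives (\ref{lmi}) everywhere.\hfill$\Box$

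\end{document}
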